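# Relayed Sums for Uniformity Testing on Bandwidth-Limited Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed uniformity testing, each of $k$ nodes holds one sample from a distribution on $n$ elements. The network must decide whether this distribution is uniform or $\varepsilon$-far from uniform. With short messages and diameter $D$, Fischer, Meir and Oshman solved the task in $O(D+n/(k\varepsilon^4))$ rounds, without a matching lower bound. We determine the worst-case round complexity up to logarithmic factors: for all $4\log_2 k\le D\le k$, it is
$$\tilde\Theta\Big(\min\{D,\sqrt n/\varepsilon^2\}+\frac{n^2}{k(n+k)\varepsilon^4}\Big).$$
For $k\le n$, we also determine the smallest detectable $\varepsilon$ on every individual network with a given message budget per link, again up to logarithmic factors. Our testers follow the RelaySum mechanism from decentralized learning, which merges messages by summation along spanning trees. Our lower bounds allow unrestricted interaction.

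## 1 Introduction

Learning systems often collect data on many devices, and then need to check that the data follows the intended distribution. The basic case of this question is *uniformity testing*. On a single machine, it takes $\Theta(\sqrt n/\varepsilon^2)$ samples [19]. When samples are few, the evidence consists of rare coincidences between them. In a network, two equal samples may sit at distant nodes, and finding them costs communication.

Fischer, Meir and Oshman [11] introduced this problem in the CONGEST model, where a link carries one short message per round. They give a tester that runs in $O(D+n/(k\varepsilon^4))$ rounds, while their lower bound concerns nodes that do not communicate. This leaves open how many rounds are necessary, and which property of a network determines its power to test.

We approach both questions through RelaySum, which Vogels et al. [21] use for decentralized deep learning. In RelaySum, nodes forward information along a spanning tree without attenuating it, and add up messages that travel in the same direction. An exact sum over all nodes then costs one message per link. Different coordinates of a vector can travel on different trees.

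A histogram is such a sum. Relaying a random part or a random sketch of it over one tree recovers the known bound for $k\le n$. For $k>n$, it improves the bandwidth term by a factor $k/n$. We prove that no protocol does better in the worst case, up to logarithmic factors.

On well-connected networks, one tree leaves most links idle. We therefore give each coordinate of the histogram its own random spanning tree. For $k\le n$, this tester makes near-optimal use of the links of *every* network.

The main difficulty lies in the lower bounds, because nodes can search for coincidences interactively. We handle this with a general inequality that limits how much evidence of dependence one bit of conversation can produce.

## 2 Related work

Distribution testing under communication constraints is best understood when nodes report to a referee, either simultaneously [2, 17] or one after another [1]. These results do not cover nodes that exchange and combine messages repeatedly. To our knowledge, [11] remains the best bound for the CONGEST model.

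Testing on a path is related to testing with little memory. For one pass and $s$ bits of memory, Diakonikolas et al. [9] prove $ks=\Omega(n/\varepsilon^2)$. They obtain the sharp dependence on $\varepsilon$ in a restricted range with $k<n^{0.9}$. Our bound covers every $k$ and any number of passes.

The statistical ingredients of our testers are familiar. Sign sketches come from [3], and sketching or hashing has been used for two-party and streaming distribution testing [4, 7]. The rooted form of RelaySum is the classical pipelined convergecast [20].

Hadar et al. [12] show that one bit of interaction yields at most $\rho^2$ bits of evidence about a correlation $\rho$ between Gaussian or unbiased binary sources. Liu [16] treats biased binary sources. Our key lemma gives a bound of this kind for general discrete sources. It uses the first step of [12], the conditioning of [6], and the cut-and-paste identity of [5].

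Our hybrid argument over dyadic blocks follows the one that Dinur [10] uses to compare random functions with random permutations. The hard distributions are Paninski's [19]. Our accounting of recursive sparsest cuts resembles the analysis of hierarchical clustering in [8].

## 3 Method

**Setup.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $k\ge2$ nodes and diameter $D$. Node $v$ holds an independent sample $X_v$ from a distribution $\mu$ on $[n]$, where $n\ge2$. Let $U$ be the uniform distribution and let $0<\varepsilon\le1/3$. In a *tester*, each node accepts with probability at least $2/3$ if $\mu=U$, and rejects with probability at least $2/3$ if $\|\mu-U\|_1\ge\varepsilon$.

In each round, a node may send a message of $O(\log nk)$ bits to each neighbor. Protocols run for at most polynomially many rounds in $nk$. The *congestion* of a protocol is the largest number of messages that one link carries in any execution.

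Nodes know $\mathcal G$ and share random bits, which only strengthens the lower bounds. In our testers, the shared bits can be replaced by broadcasting one seed of $O(\log nk)$ bits [18]. Tildes hide powers of $\log nk$.

**Testing with pairwise comparisons.** Take disjoint groups $S_j\subseteq\mathcal V$ of sizes $m_j\ge2$, and vector-valued features $f_j$ with mean zero under $U$. Our testers reject when
$$Z=\sum_j\ \sum_{\{u,v\}\subseteq S_j}\langle f_j(X_u),f_j(X_v)\rangle \tag{1}$$
exceeds a threshold $\tau$. The inner sum is over pairs of distinct nodes. We choose features for which $Z$ can be computed from sums over nodes.

**RelaySum.** On a rooted tree of depth $\ell$, each node adds its own value to those of its children and passes the result on. A node at depth $d$ can send its $a$-th partial sum in round $\ell-d+a$. The root therefore obtains $r$ sums within $\ell+r$ rounds.

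**Sign sketches for $k>n$.** Draw independent uniform functions $\sigma_1,\dots,\sigma_r:[n]\to\{\pm1\}$, and let $\bar\sigma_a$ be the mean of $\sigma_a$ under $U$. Use the single group $\mathcal V$ with $f(x)=(\sigma_a(x)-\bar\sigma_a)_{a\le r}$. The network relays the sums $s_a=\sum_v\sigma_a(X_v)$, and the root computes
$$Z=\sum_a\Big[\tfrac12(s_a^2-k)-(k-1)\bar\sigma_as_a+\tbinom k2\bar\sigma_a^2\Big].$$

**Sparse histograms for $k\le n$.** Here each group counts only a random subset $I_j$ of the domain. This corresponds to $f_j(x)=(\mathbf 1[x=i]-1/n)_{i\in I_j}$.

> **Algorithm 1: Testing with relayed histograms**
>
> **Input:** disjoint groups $S_j$, rates $\pi_j\in(0,1]$, threshold $\tau$.
>
> 1. For each group $j$, include each $i\in[n]$ in $I_j$ independently with probability $\pi_j$.
> 2. For each $i\in I_j$, independently draw a rooted spanning tree of $\mathcal G[S_j]$.
> 3. Relay the count $N_{ji}=\sum_{v\in S_j}\mathbf 1[X_v=i]$ to the root of this tree. Partial sums equal to zero are not sent.
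> 4. That root computes $\binom{N_{ji}}2-\frac{m_j-1}{n}N_{ji}+\binom{m_j}2n^{-2}$.
> 5. Sum these numbers over a breadth-first tree of $\mathcal G$ to obtain $Z$. Broadcast "reject" if $Z>\tau$, and "accept" otherwise.

**Spanning trees.** The rate that a group can afford depends on its edge expansion
$$h(S)=\min_{A\subset S,\ 0<|A|\le|S|/2}\frac{|\mathcal E(A,S\setminus A)|}{|A|}.$$
We draw the trees from a multicommodity flow (Lemma 6). With congestion $\tilde O(C)$, this permits the rate $\pi_j=\min\{1,Ch(S_j)\}$. Summation ensures that a domain element uses each link at most once, however often it was sampled.

## 4 Theoretical analysis

Our lower bounds reduce to two parties who must decide whether their inputs are dependent. The following lemma limits what they can learn.

**Lemma 1 (Key lemma).** *Let $P(x,y)=p(x)q(y)(1+\delta(x,y))$ be a distribution on a countable set, with marginals $p,q$ and bounded $\delta$. For $\kappa\ge0$, put*
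$$\eta=\mathbb E_{x\sim p}\big(\mathbb E_{y\sim q}\,\delta^2-\kappa\big)_++\mathbb E_{y\sim q}\big(\mathbb E_{x\sim p}\,\delta^2-\kappa\big)_+ .$$
*Alice holds $X_1,\dots,X_N$ and Bob holds $Y_1,\dots,Y_N$. They run a randomized protocol with at most $b$ bits and any number of rounds. Let $\mathsf P_T$ and $\mathsf Q_T$ be the laws of its transcript when the pairs $(X_i,Y_i)$ are drawn independently from $P$ and from $p\otimes q$, respectively. Then*
$$\mathrm{KL}(\mathsf P_T\,\|\,\mathsf Q_T)\le600\,(\kappa b+N\eta).$$

**Remark.** The lemma averages $\delta^2$ over the other party's input. This matters for sparse data, where a coincidence is informative but rare. The average accounts for the cost of finding one.

Our first result concerns the worst network of a given size and diameter. It needs enough samples for centralized testing.

**Assumption A (Sample size).** $k\ge c_0\sqrt n/\varepsilon^2$ for a sufficiently large absolute constant $c_0$.

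**Theorem 1 (Round complexity).** *Let $B=n^2/(k(n+k)\varepsilon^4)$. Under Assumption A:*

***(Upper bound)*** *Every network has a tester that runs in $O(\min\{D,\sqrt n/\varepsilon^2\}+B)$ rounds.*

***(Lower bound)*** *For every $4\log_2k\le D\le k$, there is a tree with $k$ nodes, degrees at most three and diameter at most $D$ on which every tester needs*
$$\Omega\big(\min\{D,\sqrt n/\varepsilon^2\}+B/\log^7(nk)\big)$$
*rounds.*

For example, with $k=n/\varepsilon^2$ nodes, the earlier bound of $O(D+\varepsilon^{-2})$ rounds becomes $O(D)$.

For a particular network, the relevant quantity is the number of pairs of samples that it can effectively compare.

**Definition (Comparison capacity).** For an integer $C\ge1$, let
$$\Psi(\mathcal G,C)=\max\ \sum_j|S_j|^2\min\{1,Ch(S_j)\},$$
where the maximum is over families of disjoint sets $S_j\subseteq\mathcal V$ with at least two nodes each.

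**Theorem 2 (Every network).** *Let $k\le n$. There are absolute constants $c_1,c_2>0$ such that, for every connected $\mathcal G$ and every $C\ge1$:*

***(Upper bound)*** *If $\Psi(\mathcal G,C)\ge c_1n/\varepsilon^4$, Algorithm 1 gives a tester with congestion $O(C\log k)$. It runs in $O(D+(C+\ell)\log k)$ rounds, where $\ell<k$ bounds the depths of its trees.*

***(Lower bound)*** *If a tester with congestion $C$ exists, then $\Psi(\mathcal G,C)\ge c_2\,n/(\varepsilon^4\log^7(nk))$.*

Dividing $C$ by a factor reduces $\Psi$ by at most that factor. Hence, once $C$ exceeds a constant multiple of $\log k$, the threshold for detectable distances is
$$\varepsilon=\tilde\Theta\big((n/\Psi(\mathcal G,C))^{1/4}\big).$$
This is the centralized formula with $k^2$ replaced by $\Psi$.

## 5 Consequences and practical properties

### 5.1 Effect of network topology

In a bounded-degree tree, every set has $h(S)=O(1/|S|)$. In a square grid, every set has $h(S)=O(|S|^{-1/2})$ by the planar separator theorem [15]. In both cases, $S=\mathcal V$ attains this order. For $k\le n$ and under Assumption A, Theorem 2 gives the following.

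| Network | Order of $\Psi(\mathcal G,C)$ | Optimal congestion |
|---|---|---|
| Any bounded-degree tree | $k\min\{k,C\}$ | $\tilde\Theta(n/(k\varepsilon^4))$ |
| Square grid | $k\min\{k,C\sqrt k\}$ | $\tilde\Theta(1+n/(k^{3/2}\varepsilon^4))$ |
| Expander or star | $k^2$ | $\tilde\Theta(1)$ |

### 5.2 One spanning tree compared to many

Every spanning tree of a grid has bounded degree. Restricting a grid to one such tree can therefore cost a factor $\tilde\Theta(\sqrt k)$ in congestion, whichever tester is used. If the network is itself a tree, then $\ell\le D$, and Theorem 2 also describes round complexity up to an additive $\tilde O(D)$.

### 5.3 Limited memory

**Corollary 3.** *A streaming uniformity tester that makes $t$ passes over $k$ samples with $s$ bits of memory must have $ts=\Omega(B/\log^5(nk))$.*

Under Assumption A and with free access to random bits, our single-tree testers can be run in one pass with $\tilde O(1+B)$ bits. Additional passes thus reduce the required memory at most proportionally, up to logarithmic factors.

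## 6 Conclusion

Relaying sums over a spanning tree attains the worst-case round complexity of distributed uniformity testing, up to logarithmic factors. With one tree per coordinate and $k\le n$, it makes near-optimal use of the links of every network.

We have not optimized the logarithmic factors. Two refinements of Theorem 2 remain open: the case $k>n$, and the round complexity of individual networks whose high-capacity routes are much longer than their diameter.

## Appendix A: Lower bounds

Sections A.1 to A.3 prove the key lemma. Section A.4 applies it to uniformity testing, and Sections A.5 and A.6 derive the bounds for networks.

### A.1 Notation

Information is measured in nats, and $\Lambda=100\ln(nk)$. The Hellinger distance is $H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. It is a metric, and its square is jointly convex. We use $H^2\le2$ and $H^2\le\mathrm{KL}\le\chi^2$.

### A.2 Technical preliminaries

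Call a channel $K_{xy}(w)=\Pr[W=w\mid X=x,Y=y]$ *factorized* if $K_{xy}(w)=f_w(x)g_w(y)$ for nonnegative functions $f_w,g_w$. Write $P$ for the law of $(X,Y,W)$ when the input law is $P$, and $Q$ when it is $p\otimes q$. Mutual information is always taken under $P$. Define
$$\Delta=I(X;Y)-I(X;Y\mid W),\qquad \mathcal I=I(X;W\mid Y)+I(Y;W\mid X).$$
The chain rule gives
$$\Delta=I(Y;W)-I(Y;W\mid X),\qquad I(X,Y;W)=\mathcal I+\Delta. \tag{2}$$

For a factorized channel, $X$ and $Y$ are independent given $W$ under $Q$. Expanding $I(X;Y)=\mathrm{KL}(P_{XYW}\|Q_{XYW})$ by conditioning on $W$ therefore gives
$$\Delta=\mathrm{KL}(P_{XW}\|Q_{XW})+\mathrm{KL}(P_{YW}\|Q_{YW})-\mathrm{KL}(P_W\|Q_W)\ \ge\ \mathrm{KL}(P_W\|Q_W). \tag{3}$$
The inequality follows from data processing.

**Lemma 2 (One coordinate).** *Let $P,\kappa,\eta$ be as in Lemma 1, with $\kappa\le1/584$. Every factorized channel satisfies $\Delta\le288\,\kappa\,\mathcal I+144\,\eta$.*

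*Proof.* Expectations are over independent $x\sim p$ and $y\sim q$, unless marked with $P$. Let
$$K_{x\cdot}=\mathbb E_yK_{xy},\qquad K_{\cdot y}=\mathbb E_xK_{xy},\qquad \bar K=\mathbb EK_{xy}=Q_W.$$
Put $\alpha_x=H(K_{x\cdot},\bar K)$ and $\beta_y=H(K_{\cdot y},\bar K)$, and define
$$\Gamma=\mathbb E[\alpha_x^2+\beta_y^2],\qquad \Xi=\mathbb E[\delta^2(\alpha_x^2+\beta_y^2)].$$
Both are finite. Since $\alpha_x^2,\beta_y^2\le2$, the definition of $\eta$ gives
$$\Xi\le\kappa\Gamma+2\eta. \tag{4}$$

Factorization implies $K_{xy}(w)\bar K(w)=K_{x\cdot}(w)K_{\cdot y}(w)$ for every $w$. The Hellinger distance between two distributions depends only on their pointwise product. Hence
$$H(K_{xy},\bar K)=H(K_{x\cdot},K_{\cdot y})\le\alpha_x+\beta_y. \tag{5}$$

**Bounding $\Delta$.** Since $\mathbb E_y\delta=0$, we have $P_{W|x}-K_{x\cdot}=\mathbb E_y[\delta\,(K_{xy}-K_{x\cdot})]$. For each $w$, Cauchy–Schwarz yields
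$$(P_{W|x}-K_{x\cdot})^2\le\mathbb E_y\Big[\delta^2\big(\sqrt{K_{xy}}-\sqrt{K_{x\cdot}}\big)^2\Big]\cdot\mathbb E_y\big(\sqrt{K_{xy}}+\sqrt{K_{x\cdot}}\big)^2 .$$
The last factor is at most $4K_{x\cdot}$. Divide by $K_{x\cdot}$, sum over its support, and average over $x$. With $\mathrm{KL}\le\chi^2$, the triangle inequality and (5), this gives
$$\mathrm{KL}(P_{XW}\|Q_{XW})\le4\,\mathbb E[\delta^2H^2(K_{xy},K_{x\cdot})]\le4\,\mathbb E[\delta^2(2\alpha_x+\beta_y)^2].$$
The symmetric bound holds for $Y$. As $(2\alpha+\beta)^2+(\alpha+2\beta)^2\le9(\alpha^2+\beta^2)$, identity (3) gives
$$\Delta\le36\,\Xi. \tag{6}$$

**Bounding $\Gamma$.** By convexity, $\Gamma\le2\,\mathbb EH^2(K_{xy},\bar K)$. We change measure using $1\le2(1+\delta)+\delta^2$, and apply (5) to the term with $\delta^2$:
$$\Gamma\le4\,\mathbb E_P\,\mathrm{KL}(K_{xy}\|\bar K)+4\,\Xi.$$
By (2) and (3),
$$\mathbb E_P\,\mathrm{KL}(K_{xy}\|\bar K)=I(X,Y;W)+\mathrm{KL}(P_W\|Q_W)\le\mathcal I+2\Delta.$$
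Together with (6), this shows $\Gamma\le4\mathcal I+292\,\Xi$.

Substituting into (4) and using $292\kappa\le1/2$ gives $\Xi\le8\kappa\mathcal I+4\eta$. The claim follows from (6). ∎

### A.3 Proof of the key lemma

By joint convexity of KL, we may fix all random bits. The transcript $T$ then takes at most $2^b$ values, and the inputs leading to a value $t$ form a rectangle $\mathcal A_t\times\mathcal B_t$. Write $X,Y$ for the full input vectors. The channel to $T$ is factorized, so (2) and (3) give
$$\mathrm{KL}(\mathsf P_T\|\mathsf Q_T)\le I(X;Y)-I(X;Y\mid T)\le b. \tag{7}$$
This proves the lemma if $\kappa>1/584$.

Otherwise, let $W_i=(T,X_{<i},Y_{>i})$. Given $X_i=x$ and $Y_i=y$, the value $(t,x_{<i},y_{>i})$ has probability
$$p(x_{<i})\,q(y_{>i})\,\Pr[(x_{<i},x,X_{>i})\in\mathcal A_t\mid y_{>i}]\,\Pr[(Y_{<i},y,y_{>i})\in\mathcal B_t\mid x_{<i}].$$
So the channel from $(X_i,Y_i)$ to $W_i$ is factorized. Let $\Delta_i$ and $\mathcal I_i$ be its quantities from Section A.2.

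We have $I(X;Y)=\sum_iI(X_i;Y_i)$. By the chain rule,
$$I(X;Y\mid T)=\sum_iI(X_i;Y\mid T,X_{<i})\ge\sum_iI(X_i;Y_i\mid W_i).$$
Thus the middle term of (7) is at most $\sum_i\Delta_i$.

Given $(X_{<i},Y_{\ge i})$, the variables $X_i$ and $Y_{<i}$ are independent. Therefore
$$I(X_i;W_i\mid Y_i)=I(X_i;T\mid X_{<i},Y_{\ge i})\le I(X_i;T\mid X_{<i},Y).$$
The right-hand sides sum to $I(X;T\mid Y)\le b$. The symmetric argument, with the order of coordinates reversed, shows that $\sum_i\mathcal I_i\le2b$. Lemma 2 now gives $\sum_i\Delta_i\le576\,\kappa b+144\,N\eta$. ∎

### A.4 From two parties to uniformity testing

Let $2^{J-1}$ be the least power of two that is at least $k$. Place the $k$ samples at distinct positions among $0,\dots,2^J-1$. At *level* $j$, cut the positions into consecutive blocks of length $2^j$, and give the blocks alternately to Alice and Bob.

**Lemma 3.** *Suppose that a randomized function of the $k$ samples tests uniformity with error at most $1/3$. Suppose also that, at each level $j<J$, Alice and Bob can compute and announce its value with $b_j$ bits. Then*
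$$\sum_{j<J}2^j(1+2^j/n)\,b_j=\Omega\big(n/(\varepsilon^4\Lambda^4)\big).$$

*Proof.* Put $\theta=3\varepsilon/2\le1/2$. For $z\in\{\pm1\}^{\lfloor n/2\rfloor}$, let $\mu_z$ give masses $(1+\theta z_i)/n$ and $(1-\theta z_i)/n$ to the elements $2i-1$ and $2i$. If $n$ is odd, the last element keeps mass $1/n$. Then $\|\mu_z-U\|_1\ge\varepsilon$.

**Hybrids.** In experiment $j$, every block of length $2^j$ draws its own uniform $z$ and fills its positions with independent samples from $\mu_z$. Unoccupied positions are ignored. Let $a_j$ be the probability of acceptance.

In experiment $0$, the samples are independent and uniform. In experiment $J$, they all come from one $\mu_z$. Hence $a_0-a_J\ge1/3$.

**Independent coordinates.** Fix $j<J$, and let $m=2^j$ and $\lambda=\Lambda m/n$. In experiments $j$ and $j+1$, give each block of length $m$ a Poisson number of samples with mean $\Lambda m$ instead. Its owner receives the histogram, orders the samples at random, and uses the first $m$, padding arbitrarily if there are too few. By a Chernoff bound, this changes each acceptance probability by at most $4ke^{-\Lambda/8}$.

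Define one coordinate for each block of length $2m$ and each index $i\le\lfloor n/2\rfloor$. There are $N\le nk$ coordinates. Alice's input in a coordinate is the pair of counts $x=(N^+,N^-)$ of the elements $2i-1$ and $2i$ in her half of the block. Bob's input $y$ is the corresponding pair in his half. Counts of an unpaired last element are private randomness.

The coordinates are independent. Given its sign $z_i$, a pair consists of independent Poisson counts with means $\lambda(1\pm\theta z_i)$. Alice and Bob have the same sign in experiment $j+1$, and independent signs in experiment $j$.

Let $p$ be the marginal law of $x$, and put
$$\phi(x)=\mathbb E[z_i\mid x]=\tanh\big((N^+-N^-)\operatorname{artanh}\theta\big).$$
The law of $x$ given $z_i$ is $p(x)(1+z_i\phi(x))$. We are therefore in the setting of Lemma 1, with $q=p$ and $\delta(x,y)=\phi(x)\phi(y)$.

**Choosing $\kappa$.** We have $|\phi|\le\min\{1,2\theta|N^+-N^-|\}$ and $\mathbb E(N^+-N^-)^2=2\lambda+4\lambda^2\theta^2$. By Bernstein's inequality,
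$$|N^+-N^-|\le2\lambda\theta+4\sqrt{\lambda\Lambda}+2\Lambda$$
outside an event of probability $4e^{-\Lambda}$.

If $\lambda\theta^2\le1$, these bounds give $\mathbb E\phi^2=O(\lambda\theta^2)$, and $\phi^2=O(\theta^2\Lambda(\lambda+\Lambda))$ outside that event. If $\lambda\theta^2>1$, both estimates follow from $|\phi|\le1$. Since $\mathbb E_y\delta^2=\phi(x)^2\,\mathbb E\phi^2\le1$, Lemma 1 applies with
$$\kappa_j=O\Big(\varepsilon^4\Lambda^3\,\frac{2^j}n\Big(1+\frac{2^j}n\Big)\Big),\qquad\eta\le8e^{-\Lambda}.$$

**Summing over levels.** Pinsker's inequality gives
$$|a_j-a_{j+1}|\le\sqrt{300\,\kappa_jb_j}+\sqrt{2400\,nk\,e^{-\Lambda}}+8ke^{-\Lambda/8}.$$
Over all levels, the last two terms sum to less than $0.01$. So $\sum_j\sqrt{\kappa_jb_j}=\Omega(1)$. By Cauchy–Schwarz, $\sum_j\kappa_jb_j=\Omega(1/J)=\Omega(1/\Lambda)$, which is the claim. ∎

### A.5 Proof of the lower bound in Theorem 1, and of Corollary 3

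**Simulating a network.** Divide the nodes between Alice and Bob, each of whom knows the samples of their own nodes. If $e$ links cross the division, they can simulate a protocol of congestion $C$ with
$$O(\Lambda(1+Ce)) \tag{8}$$
bits, as follows.

Each announces the next round in which one of their nodes would send across the division, assuming that nothing further arrives. At the earlier of these rounds, the crossing messages are exchanged together with the names of their links. They repeat this until the protocol ends, and then announce the output of one fixed node. Each crossing message costs $O(\Lambda)$ bits.

**The network.** Take a balanced binary tree with $k-\lfloor D/2\rfloor$ nodes, and attach a path of $\lfloor D/2\rfloor$ further nodes to its root. The diameter is at most $D$. Consider a tester with $R$ rounds. We have $R\ge1$, since one sample cannot distinguish $U$ from a random $\mu_z$.

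If $R<\lfloor D/2\rfloor$, the output at the end of the path depends on only $R+1$ samples. The centralized lower bound of $\Omega(\sqrt n/\varepsilon^2)$ samples [19] therefore gives $R=\Omega(\min\{D,\sqrt n/\varepsilon^2\})$.

Next, order the nodes by listing the path from its end, followed by the binary tree in preorder. Every prefix of this order has $O(\log k)$ outgoing links. At level $j$, at most $O(2^{J-j}\log k)$ links thus join Alice to Bob.

The congestion is at most $2R$, so (8) gives $b_j=O(\Lambda^2R\,2^{J-j})$. The sum in Lemma 3 is then $O(\Lambda^3Rk(1+k/n))$. Hence $R=\Omega(B/\Lambda^7)$. ∎

For Corollary 3, place the samples in stream order. The parties hand over the memory state whenever the stream passes from one of them to the other, so $b_j\le ts\,2^{J-j}+1$. The sum in Lemma 3 is $O(\Lambda\,tsk(1+k/n))$, and the corollary follows. ∎

### A.6 Proof of the lower bound in Theorem 2

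Write $\Psi=\Psi(\mathcal G,C)$ and $\operatorname{val}(S)=|S|^2\min\{1,Ch(S)\}$. Connectivity gives $h(\mathcal V)\ge2/k$, so $\Psi\ge k$.

Decompose $\mathcal V$ recursively. A set $S$ is a *leaf* if $|S|=1$ or $Ch(S)\ge1$. Otherwise, split it along a cut attaining $h(S)$. Let $A_S$ be the smaller side of this cut, and let $e_S=h(S)|A_S|$ be its number of links.

**Lemma 4.** *This decomposition satisfies*
$$\sum_{S\text{ leaf},\ |S|\ge2}|S|^2+\sum_{S\text{ split}}Ce_S|S|=O(\Psi\log k).$$

*Proof.* The leaves in the first sum are disjoint and have $\operatorname{val}(S)=|S|^2$. That sum is therefore at most $\Psi$.

For a split set, $Ce_S|S|=\operatorname{val}(S)\,|A_S|/|S|$. Consider the split sets with $2^i\le|S|<2^{i+1}$. The smaller child of such a set has size below $2^i$. These sets therefore form nested chains, and sets from different chains are disjoint.

Along one chain, the sets $A_S$ are disjoint subsets of its largest member, so $\sum|A_S|/|S|\le2$. The chain contributes at most twice its largest value. Choosing a set of largest value from each chain gives a disjoint family. Each size class thus contributes at most $2\Psi$, and there are $O(\log k)$ classes. ∎

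Order the nodes so that every set of the decomposition is an interval. Place them consecutively, starting at a uniform offset in $\{0,\dots,2^{J-1}-1\}$. Call a set *broken* at level $j$ if it meets more than one block. This happens with probability at most $(|S|-1)/2^j$.

At level $j$, each unbroken leaf is simulated by the owner of its block. Alice simulates the broken leaves, after Bob sends her his samples in them.

Consider a link between the two simulated parts. Its endpoints lie in different leaves, so it belongs to the cut of some split set $S$. This set must be broken, because otherwise one party would simulate all of it. By (8),
$$b_j=O(\Lambda)\Big(1+\sum_{S\text{ broken leaf}}|S|+\sum_{S\text{ broken and split}}Ce_S\Big).$$

Lemma 4 and $\Psi\ge k$ give $\mathbb E[2^jb_j]=O(\Lambda^2\Psi)$. Some offset therefore has $\sum_j2^jb_j=O(\Lambda^3\Psi)$. Since $2^j<2k\le2n$ for all $j<J$, Lemma 3 yields $\Psi=\Omega(n/(\varepsilon^4\Lambda^7))$. ∎

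## Appendix B: Upper bounds

### B.1 Accuracy of the statistic

Condition on the features in (1). Let $\nu_j$ and $\Sigma_j$ be the mean and covariance of $f_j$ under $\mu$, and put
$$M=\sum_j\tbinom{m_j}2\|\nu_j\|^2,\qquad V=\sum_j\tbinom{m_j}2\|\Sigma_j\|_F^2 .$$

**Lemma 5.** *Let $\tau>0$. Suppose that each of the following holds with probability at least $0.9$ over the features:*

1. *For $\mu=U$, we have $\sqrt V\le\tau/400$.*
2. *For any fixed $\varepsilon$-far $\mu$, we have $M\ge2\tau$ and $\sqrt V\le M/400$.*

*Then the rule that rejects when $Z>\tau$ has error at most $0.14$.*

*Proof.* Write each feature as its mean plus a centered term. The resulting linear and quadratic terms in (1) are uncorrelated. Thus $\mathbb EZ=M$ and
$$\operatorname{Var}Z=V+\sum_jm_j(m_j-1)^2\,\nu_j^\top\Sigma_j\nu_j\le V+3M\sqrt V,$$
where we used $(m_j-1)\|\Sigma_j\|_F\le\sqrt{2V}$. Under $U$ we have $M=0$. In both cases, Chebyshev's inequality bounds the conditional error by $0.04$. ∎

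Below, $d=\mu-U$ and $c$ is a sufficiently large absolute constant. We use that $0\preceq\Sigma\preceq\Sigma'$ implies $\|\Sigma\|_F\le\|\Sigma'\|_F$.

**Sparse histograms.** Let $k\le n$, and suppose that
$$A:=\sum_j\pi_j\tbinom{m_j}2\ge cn/\varepsilon^4. \tag{9}$$
Set $\tau=A\varepsilon^2/(16n)$. Then $\tau\ge c/16$ and $\tau^2\ge(c/256)A/n$.

Here $\nu_j=(d_i)_{i\in I_j}$ and $\Sigma_j\preceq\operatorname{diag}(\mu_i)_{i\in I_j}$. Hence
$$V\le2M+2\sum_j\tbinom{m_j}2|I_j|/n^2.$$
The last sum has mean $A/n$. By Markov's inequality, $V\le2M+40A/n$ with probability at least $0.95$. This gives condition 1.

If $\mu$ is $\varepsilon$-far, the negative parts $d_i^-=\max\{-d_i,0\}$ sum to at least $\varepsilon/2$, and each is at most $1/n$. Thus
$$M\ge\sum_j\sum_{i}\mathbf 1[i\in I_j]\tbinom{m_j}2(d_i^-)^2.$$
The right side is a sum of independent variables in $[0,1]$, with mean at least $A\varepsilon^2/(4n)=4\tau$. By Chebyshev's inequality, $M\ge2\tau$ with probability at least $1-1/\tau\ge0.95$. Together with the bound on $V$, this gives $V/M^2=O(1/c)$, and hence condition 2.

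**Sign sketches.** Let $r=\lceil c(1+n^2/(k^2\varepsilon^4))\rceil$ and $\tau=\binom k2r\varepsilon^2/(4n)$.

The quantity $\|\nu\|^2=\sum_a\langle\sigma_a,d\rangle^2$ has mean $r\|d\|_2^2$ and variance at most $2r\|d\|_2^4$. With probability at least $1-8/r\ge0.95$, therefore,
$$M\ge\tfrac12\tbinom k2r\|d\|_2^2.$$
If $\mu$ is $\varepsilon$-far, then $\|d\|_2^2\ge\varepsilon^2/n$, so this gives $M\ge2\tau$.

The covariance is dominated by the matrix $(\mathbb E_\mu\sigma_a\sigma_{a'})_{a,a'}$. The expected squared Frobenius norm of that matrix is $r+r(r-1)\|\mu\|_2^2$. Since $\|\mu\|_2^2=1/n+\|d\|_2^2$, with probability at least $0.95$,
$$V\le20\tbinom k2\big(r+r^2/n+r^2\|d\|_2^2\big).$$
On these events, both $V/\tau^2$ under $U$ and $V/M^2$ under an $\varepsilon$-far $\mu$ are
$$O\Big(\frac{n^2}{rk^2\varepsilon^4}+\frac n{k^2\varepsilon^4}\Big)=O(1/c+1/c_0^2).$$
Lemma 5 applies.

### B.2 Proof of the upper bound in Theorem 1

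Use one breadth-first tree. If $k>n$, relaying the sign sketches and broadcasting the answer takes $O(D+r)=O(D+B)$ rounds.

If $k\le n$, use the single group $\mathcal V$ with $\pi=cn/(\varepsilon^4\binom k2)$. Assumption A ensures $\pi\le1$, and (9) holds. With probability at least $0.99$, at most $100\pi k=O(B)$ samples lie in the selected subset. Pipelining brings them to the root in $O(D+B)$ rounds [20]. Stopping at this deadline adds at most $0.01$ to the error.

Finally, suppose that $D>\sqrt n/\varepsilon^2$. Put a labeled copy of each sample at every visit of its node on an Euler tour of the tree. Advance all copies by one step per round. A tour segment of length $t\le2(k-1)$ contains at least $t/2$ distinct nodes. After $O(\sqrt n/\varepsilon^2)$ rounds, every node therefore holds enough distinct samples to run a centralized tester. ∎

### B.3 Proof of the upper bound in Theorem 2

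We use the following consequence of the Leighton–Rao theorem [14]. In a graph with $m\ge2$ nodes and edge expansion $h>0$, one unit of flow can be routed simultaneously between all ordered pairs, with total flow $O(m\log m/h)$ on each link.

**Lemma 6 (Random spanning trees).** *If $h(S)>0$, there is a random rooted spanning tree of $\mathcal G[S]$ such that every link $e$ satisfies*
$$\sum_{u\in S}\Pr[\text{the path from }u\text{ to the root uses }e]=O(\log k/h(S)).$$

*Proof.* For $v\in S$, let $F_v$ be the sum of the flows destined for $v$, with directed cycles cancelled. Choose the root $v$ uniformly. Every other node independently chooses one outgoing arc, with probability proportional to its flow in $F_v$. Since $F_v$ is acyclic and every node other than $v$ has positive outflow, these arcs form a spanning tree directed toward $v$.

Each node other than $v$ starts one path and supplies one unit of flow. By induction in topological order, the expected number of paths leaving such a node equals its outflow. The expected number of paths on an arc therefore equals its flow in $F_v$. Averaging over $v$ proves the claim. ∎

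We may assume $C\le k$, since $\Psi$ does not increase beyond that value. Choose groups attaining $\Psi$, and discard those with $h(S_j)=0$. Run Algorithm 1 with $\pi_j=\min\{1,Ch(S_j)\}$ and the trees of Lemma 6. Then $A\ge\Psi/4$, so (9) holds if $c_1\ge4c$.

**Congestion.** Fix any values of the samples and a link $e$ inside $S_j$. A domain element $i$ sends at most one message over $e$. It does so only if $i\in I_j$ and $e$ lies on the path from some holder of $i$ to the root. By Lemma 6, the expected number of messages is
$$O(\pi_j\log k/h(S_j))=O(C\log k).$$
Different elements use independent randomness. By a Chernoff bound and a union bound, all links carry $O(C\log k)$ messages with probability at least $0.99$. Step 5 adds $O(1)$ messages per link, because its partial sums, multiplied by $n^2$, are integers with $O(\log nk)$ bits.

**Rounds.** We schedule the relays with random delays, as in [13]. Give each tree an independent uniform delay $s\in\{1,\dots,C\}$. A node at depth $d$ sends its partial sum in phase $s+\ell-d$.

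The expected number of messages on a given link in a given phase is $O(\log k)$. There are at most $k^2$ links and $2k$ phases. With probability at least $0.99$, every phase therefore fits into $O(\log k)$ rounds. Step 5 takes $O(D)$ further rounds.

Nodes drop any message that would exceed the congestion limit or the length of a phase. Both resource bounds then hold in every execution, and the total error is at most $0.16$. ∎
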